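\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RB}{\mathbb R}
\newcommand{\EB}{\mathbb E}
\newcommand{\tO}{\tilde O}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Kernel Matrix Approximation Below the Cost of Column Selection:\\ Theories, Algorithms, and Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Column selection, random features, and sketching approximate an $n\times n$ kernel matrix through an explicit factor with at least $k$ columns, where $k$ is the target rank or the effective dimension. They therefore spend at least $k$ operations on each data point, and lower bounds of this order hold for algorithms that see only kernel entries. We show that access to the data reduces the cost per point to about $\sqrt k$.

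For polynomial, Gaussian, and other radial kernels on arbitrary points in $\RB^d$, we construct an implicit low-rank approximation that can be built and applied in time $nk^{0.686}+k^{2.372}$, up to $\poly(d)$ and logarithmic factors. If a larger additive polynomial in $k$ is allowed, the first term becomes $nk^{1/2+\gamma}$ for any fixed $\gamma>0$. The features are approximated with the same error bound as in ridge leverage score sampling, and a polynomial kernel matrix of rank $k$ is recovered exactly. The same time bounds follow for approximate kernel ridge regression with any regularization parameter, and for selecting Nystr\"om columns with relative trace error. We also prove two conditional lower bounds for exact multiplication: some polynomial factor in $k$ is necessary, and no combinatorial algorithm improves on the exponent one.
\end{abstract}

\section{Introduction}

A kernel method on $n$ data points works with an $n\times n$ symmetric positive semidefinite (SPSD) matrix $K$. Gaussian process regression solves $(K+\lambda I)b=y$, and kernel PCA looks for the leading eigenspace of $K$. When $n$ is large, one replaces $K$ by $CUC^\top$, where the sketch $C$ has few columns and the intersection matrix $U$ is small.

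Wang, Luo, and Zhang \cite{wlz} studied this model when $C$ consists of columns of $K$. They determined how many columns a relative Frobenius error requires and asked whether such an error is attainable in time linear in $n$. Musco and Woodruff \cite{mw1} obtained relative error in nearly linear time, and Bakshi, Chepurko, and Woodruff \cite{bcw} reduced the number of observed entries to $\tO(nk/\epsilon)$. For the trace and spectral errors that govern PCA and regression, nearly optimal columns are found by ridge leverage score sampling \cite{mm} or randomly pivoted Cholesky \cite{rpc,epperly}. With preconditioning, the subsequent linear algebra takes $\tO(nk+k^\omega)$ time \cite{falkon,dmy}, where $\omega$ is the exponent of matrix multiplication.

Progress stops at the product $nk$. This is the size of $C$, and it is also a lower bound on the number of kernel entries needed for low-rank approximation \cite{mw1} and for regression with effective dimension $k$ \cite{fwy}. Yet the input has only $nd$ numbers, and the output of regression has only $n$. This paper asks whether a kernel machine with $k$ effective parameters must spend $k$ operations on each data point. The answer is no.

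\paragraph{An Implicit Sketch.}
We never write $C$ down. Each of its rows is a sum of bilinear expressions in vectors of length about $\sqrt k$, and these vectors are computed from the corresponding data point. The sketching error is a sum of products of two independent errors, each of variance about $1/\sqrt k$, so the sketch is as accurate as an ordinary one with $k$ columns. Multiplying $C$ by \emph{one vector} then amounts to multiplying $n\times\sqrt k$ matrices by $\sqrt k\times\sqrt k$ matrices, where fast matrix multiplication applies.

\paragraph{Fitting the Middle Factor.}
We do not need $CC^\top$ to be close to $K$. It is enough that the range of $C$ captures $K$, and we show that a variance bound guarantees this. The same argument shows that the leverage scores of $C$ control every row of the residual. Hence $U$ can be fitted on a small principal submatrix of $K$.

\subsection{Contributions}

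\subsubsection{Contributions: Theories}
Theorem~\ref{thm:main} is the main result. It applies to every kernel whose features are direct sums of tensor products. It gives an approximation with the spectral feature error of near-optimal column selection, at a cost per point proportional to $k^{(\omega-1)/2}$, or to $k^{1/2+\gamma}$. No assumption is made on coherence, conditioning, or spectral decay. Theorem~\ref{thm:lower} shows, under standard clique hypotheses, that the exponent of $k$ cannot go below $4/21$, and cannot go below $1$ for combinatorial algorithms.

\subsubsection{Contributions: Algorithms}
Section~\ref{sec:alg} introduces the \emph{two-sided sketch}. It is drawn independently of the data, has variance of order $1/m^2$, and costs of order $m^{\omega-1}$ per point. We also show that $O(\log n)$ copies of any sketch with variance a small multiple of $1/k$ capture the dominant range of any matrix.

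\subsubsection{Contributions: Extensions}
Section~\ref{sec:ext} treats Gaussian and other radial kernels, with no restriction on the radius of the data, and then regression and column selection. For example, if $d=n^{o(1)}$ and the effective dimension is $\sqrt n$, the time for Gaussian kernel regression to constant accuracy falls from $n^{1.5+o(1)}$ to $n^{1.343+o(1)}$. The regularization parameter enters only through the effective dimension and logarithmic factors.

\subsection{Paper Organization}
Sections~\ref{sec:notation} and~\ref{sec:models} fix the notation and the model. Sections~\ref{sec:theory}, \ref{sec:alg}, and~\ref{sec:ext} state the results in the order above. The proofs are in the appendix.

\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|x\|_M^2=x^\top Mx$. The Moore--Penrose inverse of $C$ is $C^\dagger$, and the $i$-th \emph{leverage score} of $C$ is $\ell_i=(CC^\dagger)_{ii}$. If $K$ is SPSD with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, then $K_k$ is its best rank-$k$ approximation, and
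\[
\tau_k=\sum_{j>k}\lambda_j,\qquad s(\lambda)=\sum_j\frac{\lambda_j}{\lambda_j+\lambda}
\]
are its \emph{tail} and its \emph{effective dimension}.

A \emph{CountSketch} with $r$ rows \cite{ccf} is a random matrix with independent columns. Each column has one nonzero entry, a uniform sign in a uniform position.

We count exact real arithmetic operations, including square roots and draws of uniform or Gaussian variables. Section~\ref{sec:ext} also uses exponentials and rounds input coordinates. We fix $\omega\in[2,3]$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. One may take $\omega=2.372$ \cite{vxxz}. Pseudoinverses and factorizations of SPSD matrices then cost $\tO(m^\omega)$, by rank-revealing elimination \cite{imh}. The notation $\tO$ hides powers of the logarithm of $k$ and of the input size.

\section{SPSD Matrix Approximation Models}\label{sec:models}

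\subsection{Motivations}
Write $K=\Phi\Phi^\top$, where the $i$-th row of $\Phi$ is the feature vector $\phi_i$ of the $i$-th point. We approximate $\Phi$ by $A\Phi$ for an $n\times n$ matrix $A$ of low rank, and we measure the error by
\begin{equation}\label{eq:err}
\operatorname{err}(A)=\|\Phi-A\Phi\|^2=\|(I-A)K(I-A)^\top\|.
\end{equation}
Ridge leverage score sampling with $\tO(k)$ columns attains $\operatorname{err}(A)=O(\tau_k/k)$ \cite{mm}. This is our target. Section~\ref{sec:ext} derives the usual guarantees for regression and column selection from it.

\subsection{The Low-Rank Model}
Given $C\in\RB^{n\times c}$, the prototype model of \cite{wlz} takes $A=CC^\dagger$. We use the sampled version due to Wang, Zhang, and Zhang \cite{wzz}. For a weighted column selection matrix $S\in\RB^{n\times t}$, it is
\begin{equation}\label{eq:model}
A=C(S^\top C)^\dagger S^\top,\qquad
U=(S^\top C)^\dagger(S^\top KS)(C^\top S)^\dagger,\qquad
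\tilde K=CUC^\top=AKA^\top .
\end{equation}
What is new is the choice of $C$.

\subsection{Product Representations}
A \emph{$(q,p,w)$-representation} of $K$ consists of vectors $x_i^{(l,j)}$, each given as a list of at most $w$ nonzero entries, such that $K_{ii'}=\ip{\phi_i}{\phi_{i'}}$ for
\[
\phi_i=\bigoplus_{l=1}^q\; x_i^{(l,1)}\otimes\cdots\otimes x_i^{(l,p)} .
\]
The ambient dimensions are arbitrary. We write $z=qpw$ for the size of the description of one point. The polynomial kernel $(\ip{x}{x'}+a)^p$ on $\RB^d$, with $a\ge0$, has a $(1,p,d+1)$-representation. Up to entrywise error $\eta$, the Gaussian kernel has a $(1,d,O(\log(d/\eta)))$-representation (Appendix~\ref{app:gauss}).

\section{Theories}\label{sec:theory}

\subsection{Upper Bound}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $K$ be given by a $(q,p,w)$-representation, and let $k$ be a positive integer. Algorithm~\ref{alg:main} constructs the model \eqref{eq:model} with $c=O(qp^2k\log n)$. With probability at least $0.9$, we have $t=\tO(c)$ and the following hold.
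\begin{enumerate}
\item[(i)] $\operatorname{err}(A)\le\tau_k/k$. In particular, $\tilde K=K$ if $\rk(K)\le k$.
\item[(ii)] The construction, and each later product of a vector with $C$, $C^\top$, $A$, $A^\top$, or $\tilde K$, takes time
\[
\tO\big(nz\,(p^2k)^{(\omega-1)/2}+zc^2+c^\omega\big).
\]
\item[(iii)] For every fixed $\gamma>0$, the time in (ii) can be replaced by
$\tO\big(nz\,(p^2k)^{1/2+\gamma}+z\poly(c)\big)$, where the degree of the polynomial depends on $\gamma$.
\end{enumerate}
\end{theorem}

Here $nz$ is the input size. The exponent in (ii) is $0.686$ for $\omega=2.372$. A recent preprint \cite{openai} bounds the matrix multiplication exponent by $9/4$, which would allow any exponent above $5/8$. We do not rely on it.

\subsection{Lower Bound}
Consider the following \emph{exact multiplication problem}. The input is a $(1,p,w)$-representation of $K$ with entries in $\{0,1\}$, a bound $k\ge\rk(K)$, and a vector $y\in\{0,1\}^n$. The output is $Ky$. For fixed $p$, Theorem~\ref{thm:main} solves it in time $\tO(nwk^\theta+\poly(wk))$ for every $\theta>1/2$.

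\begin{theorem}[Conditional Lower Bounds]\label{thm:lower}
Let $\theta\ge0$. Suppose that for every fixed $p$ the exact multiplication problem can be solved in time $\tO(nwk^\theta+\poly(wk))$.
\begin{enumerate}
\item[(i)] If $\theta<4/21$, then for some $h>3$ and $\gamma>0$, cliques of size $h$ in $3$-uniform hypergraphs on $N$ vertices can be detected in time $O(N^{h-\gamma})$.
\item[(ii)] If $\theta<1$, then the same conclusion holds for graphs, by a reduction that only enumerates tuples of vertices.
\end{enumerate}
\end{theorem}

Conclusion (i) contradicts the hyperclique hypothesis \cite{lvw}. Under that hypothesis, time linear in the input size plus $\poly(k)$ is impossible. Conclusion (ii) is known to be true by fast matrix multiplication, but it is conjectured to be out of reach for combinatorial algorithms \cite{abv}. This explains the role of $\omega$ in Theorem~\ref{thm:main}.

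\section{Sketching Algorithms}\label{sec:alg}

\subsection{Related Work}
Random features and tensor sketches \cite{avron,ahle,wz,bm} use the data directly, but they output an explicit factor with $\Omega(nk)$ entries. Musco and Woodruff \cite{mw2} gave a further barrier for explicit kernel factorizations. The fast Gauss transform \cite{gs} is linear in $n$ and exponential in $d$. Leverage score sampling can avoid visiting all the points when $\lambda$ is large \cite{bless}, with a cost that is polynomial in $1/\lambda$. Methods based on density estimation multiply by nonnegative vectors \cite{ssx}, or by arbitrary vectors under a sparsity assumption \cite{iksw}, at a cost polynomial in the inverse error. Without a bound on the rank, highly accurate kernel computations in high dimension conditionally require quadratic time \cite{bis,acss}.

Our construction borrows several ideas. Evaluating one polynomial at many points by a matrix product goes back to Brent and Kung \cite{bk} and N\"usken and Ziegler \cite{nz}. Sketching a tensor by composing small sketches is from Ahle et al.\ \cite{ahle}. Sketching from both ends while leaving one factor untouched is used in tensor train approximation \cite{hur,kvv}. The signs in our estimator are those of the tangent space projector of tensor trains \cite{lov}, and the use of mixed differences to multiply errors is familiar from multi-index Monte Carlo \cite{hnt}. In \cite{hur,kvv}, width $m$ serves to recover one tensor of tensor train rank about $m$. Here it captures an arbitrary subspace whose dimension is of order $m^2/p^2$. That range finding needs less than a subspace embedding is emphasized by Cama\~no et al.\ \cite{cemt}.

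\subsection{The Two-Sided Sketch}\label{sec:sketch}
The idea is visible for two factors. If $P$ and $Q$ are independent CountSketches with $m$ rows, then
\[
I-\big(P^\top P\otimes I+I\otimes Q^\top Q-P^\top P\otimes Q^\top Q\big)=(I-P^\top P)\otimes(I-Q^\top Q).
\]
The entries on the right have variance $O(1/m^2)$. We apply this identity along the whole product.

First let $q=1$. Let the \emph{width} $m\ge8p$ be a multiple of $p$, and put $\rho=m^2/p$. All CountSketches below are independent.
\begin{enumerate}
\item \emph{Hash each factor.} Let $H=H_1\otimes\cdots\otimes H_p$, where each $H_j$ is a CountSketch with $\rho$ rows.
\item \emph{Sketch from both ends.} Let $\Gamma_j,\Gamma_j'$ be CountSketches with $m$ rows. Starting from the scalars $P_0=Q_{p+1}=1$, define for $j\in[p]$
\[
P_j=\Gamma_j(P_{j-1}\otimes I_\rho),\qquad Q_j=\Gamma_j'(I_\rho\otimes Q_{j+1}).
\]
For $0\le a<b\le p+1$, let
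\[
F_{a,b}=P_a\otimes I_\rho^{\otimes(b-a-1)}\otimes Q_b .
\]
Let $F$ be the vertical stack of $F_{j-1,j+1}$ for $j\in[p]$ and $F_{j,j+1}$ for $j\in[p-1]$. Let $J$ be diagonal, with entries $+1$ on the first kind of block and $-1$ on the second.
\item \emph{Hash the result.} Let $\Lambda$ be a CountSketch with $m^2$ rows, and set
\[
\Omega^\top=\Lambda FH,\qquad \Psi^\top=\Lambda JFH .
\]
\end{enumerate}
For general $q$, the matrices $\Omega$ and $\Psi$ are block diagonal, with an independent pair of blocks for each summand. The matrix $\Psi$ is used only in the analysis.

\begin{theorem}[Variance]\label{thm:var}
For all fixed vectors $f$ and $g$,
\begin{equation}\label{eq:var}
\EB\big(g^\top\Omega\Psi^\top f-g^\top f\big)^2\le v\,\|f\|^2\|g\|^2
\end{equation}
holds with $v=24p^2/m^2$.
\end{theorem}

\begin{theorem}[Fast Multiplication]\label{thm:fast}
After $\tO(nzm+qm^4)$ preprocessing, any row of $\Phi\Omega$ can be written in time $O(zm^2)$, and $\Phi\Omega$ or its transpose can be applied to a vector in time $O(nzm^{\omega-1}+qm^{\omega+2})$. For fixed $\gamma>0$, the last bound can be replaced by $O(nzm^{1+2\gamma}+q\poly(m))$.
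\end{theorem}

\subsection{From Variance to Low-Rank Approximation}
The next theorem uses no tensor structure.

\begin{theorem}[Range Finding]\label{thm:range}
Let $(\Omega,\Psi)$ be any random pair satisfying \eqref{eq:var} with $v\le1/(32k)$. Let $\Omega_1,\dots,\Omega_R$ be independent copies of $\Omega$, where $R=\lceil80\ln(200n^2)\rceil$. Put
\[
C=\Phi[\Omega_1,\dots,\Omega_R],\qquad E=(I-CC^\dagger)\Phi .
\]
With probability at least $0.99$,
\[
\|E\|^2\le\frac{2\tau_k}{k}\qquad\text{and}\qquad \|E_{i:}\|^2\le\frac{2\tau_k}{k}\,\ell_i\quad\text{for all }i\in[n],
\]
where $E_{i:}$ is the $i$-th row of $E$ and $\ell_i$ is the $i$-th leverage score of $C$.
\end{theorem}

By the second inequality, sampling according to the leverage scores of $C$ also samples every row with a large residual. No separate round of adaptive sampling is needed. Algorithm~\ref{alg:main} collects the steps.

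\begin{algorithm}[t]
\caption{Kernel Approximation with the Two-Sided Sketch.}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} a $(q,p,w)$-representation of $K$ and a target rank $k$.
\STATE Draw $R=\lceil80\ln(200n^2)\rceil$ two-sided sketches of width $m=p\lceil56\sqrt k\rceil$. Keep $C=\Phi[\Omega_1,\dots,\Omega_R]$ in the implicit form of Theorem~\ref{thm:fast}.
\STATE Compute overestimates $\hat\ell_i$ of the leverage scores of $C$ by Lemma~\ref{lem:lev}.
\STATE Set $\pi_i=\min\{1,\;20\ln(200n)\,\hat\ell_i+1/n\}$. Independently for each $i$, with probability $\pi_i$, append to $S$ the $i$-th coordinate vector divided by $\sqrt{\pi_i}$.
\STATE Form $S^\top C$ and $S^\top KS$, and compute $(S^\top C)^\dagger$ and $U$ as in \eqref{eq:model}.
\RETURN $C$, $S$, $(S^\top C)^\dagger$, and $U$.
\end{algorithmic}
\end{algorithm}

\subsection{Discussions}
The improvement is asymptotic. It requires $k$ to exceed a fixed polynomial in $z$, and it disappears when $k^\omega$ exceeds $nk$, that is, near $k=n^{0.73}$. We have not analyzed rounding errors or run experiments.

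Our guarantee concerns the feature error \eqref{eq:err}. We do not claim the relative Frobenius bound on $K-\tilde K$ studied in \cite{wlz,mw1,bcw}. Whether that bound can be reached at a cost per point sublinear in $k$ is left open, as is the best exponent between $4/21$ and $1/2$.

\section{Extensions}\label{sec:ext}

\subsection{Gaussian and Radial Kernels}

\begin{theorem}\label{thm:gauss}
Let $K$ be the Gaussian kernel matrix of any $n$ points in $\RB^d$, with any bandwidth. For every positive integer $k$ and every $\delta>0$, with probability at least $0.9$, one can construct the model \eqref{eq:model} with
\[
\operatorname{err}(A)\le\tau_k/k+\delta
\qquad\text{in time}\qquad
\tO\big(nd^\omega k^{(\omega-1)/2}+d^6k^\omega\big).
\]
Here $\tO$ also hides powers of $\log(2+1/\delta)$. The products in Theorem~\ref{thm:main}(ii) take the same time. For fixed $\gamma>0$, the time can be replaced by $\tO(nd\,(d^2k)^{1/2+\gamma}+\poly(dk))$.

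The same holds for every kernel $\int e^{-\theta\|x-x'\|^2}d\nu(\theta)$, with $\nu$ a probability measure on $[0,\infty)$, if the nonzero pairwise distances lie in $[1/D,D]$. In that case $\tO$ also hides powers of $\log(2D)$, and a quadrature rule depending only on $\nu,D,n,\delta$ is taken as given.
\end{theorem}

The second class contains the exponential, Mat\'ern, and rational quadratic kernels.

\subsection{Kernel Ridge Regression}
Let $b^\star=(K+\lambda I)^{-1}y$. This vector minimizes $\mathcal L(a)=\|Ka-y\|^2+\lambda a^\top Ka$.

\begin{corollary}\label{cor:krr}
Let $\lambda>0$ and $\epsilon\in(0,1/2]$. Let $k\ge s(\epsilon^2\lambda/2)$, for which $k\ge2s(\lambda)/\epsilon^2$ suffices. Apply Theorem~\ref{thm:main}, or Theorem~\ref{thm:gauss} with $\delta=\epsilon^2\lambda/2$. With probability at least $0.9$,
\begin{equation}\label{eq:spec}
(1-\epsilon)^2(K+\lambda I)\preceq\tilde K+\lambda I\preceq(1+\epsilon)^2(K+\lambda I).
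\end{equation}
On the same event, for every $y$ one can compute a vector $b$, and a vector $a$ with at most $t$ nonzero entries, such that
\[
\|b-b^\star\|_{K+\lambda I}\le O(\epsilon)\|b^\star\|_{K+\lambda I},\qquad
\mathcal L(a)\le(1+O(\epsilon))\mathcal L(b^\star).
\]
The time is that of the theorem multiplied by $O(\log((1+\tr K/\lambda)/\epsilon))$.
\end{corollary}

Apart from logarithms, the accuracy enters only through $s(\epsilon^2\lambda/2)$. For a matrix of low numerical rank, the corollary is therefore also a high-accuracy result.

\subsection{Column Selection}
Good columns can be selected in less time than it takes to read them.

\begin{corollary}\label{cor:col}
Let $\epsilon\in(0,1]$. Run Algorithm~\ref{alg:main} with target rank $\lceil k/\epsilon\rceil$, and let $K^{\rm nys}=KS(S^\top KS)^\dagger S^\top K$ be the Nystr\"om approximation on the selected columns. With probability at least $0.9$, there are $\tO(qp^2k/\epsilon)$ columns, and
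\[
\|K-K^{\rm nys}\|\le\epsilon\tau_k/k,\qquad \tr\big(K-(K^{\rm nys})_k\big)\le(1+\epsilon)\tr(K-K_k).
\]
For the kernels of Theorem~\ref{thm:gauss}, the two bounds increase by $\delta$ and $k\delta$.
\end{corollary}

\section{Conclusions}
The cost $nk$ of low-rank kernel approximation is a limitation of explicit factors and of entrywise access. With an implicit sketch, the same feature error costs about $\sqrt k$ operations per point, and the saving carries over to regression and column selection. The conditional lower bounds indicate that a polynomial dependence on $k$ remains in the exact case, and that fast matrix multiplication is needed for any such saving.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
We use Theorems~\ref{thm:var}, \ref{thm:fast}, and~\ref{thm:range}, which are proved in Appendices~\ref{app:var}, \ref{app:fast}, and~\ref{app:range}.

\subsection{Key Lemmas}

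\begin{lemma}\label{lem:bern}
Let $X_a$ be independent random SPSD matrices of order at most $n$, with $\|X_a\|\le B$ and $\|\sum_a\EB X_a\|\le1$. Then $\|\sum_a(X_a-\EB X_a)\|\le1/2$ except with probability at most $2n\exp(-1/(10B))$.
\end{lemma}

\begin{proof}
The centered terms have norm at most $B$. Their total variance $\sigma^2$ is at most $\|\sum_a\EB X_a^2\|\le B$. The matrix Bernstein inequality \cite[Theorem 1.4]{tropp} bounds the probability of a deviation $u$ by $2n\exp(-u^2/(2\sigma^2+2Bu/3))$. Take $u=1/2$.
\end{proof}

The next lemma is the repeated halving method of Cohen et al.\ \cite{clmmps}. We include the proof to show that it needs only implicit access to $C$.

\begin{lemma}\label{lem:lev}
Suppose $C\in\RB^{n\times c}$ can be applied to a vector in time $T_1$, and any one row can be written in time $T_2$. With probability at least $0.97$, in time $\tO(T_1+n+cT_2+c^\omega)$, one can compute numbers $\hat\ell_i\ge\ell_i$ with $\sum_i\hat\ell_i=O(c\log n)$.
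\end{lemma}

\begin{proof}
Let $I_0=[n]$, and let $I_{a+1}$ keep each element of $I_a$ independently with probability $1/2$. For $h=\lceil\log_2(100n)\rceil$, the set $I_h$ is empty with probability at least $0.99$. For a matrix $B$ with $c$ columns, define
\[
g_i(B)=\min\Big\{1,\ \sup_x\frac{(C_{i:}x)^2}{\|Bx\|^2}\Big\},
\]
with $0/0=0$. Let $C_I$ consist of the rows indexed by $I$. If $i\in I$, then $g_i(C_I)$ is the leverage score of that row in $C_I$. Removing rows can only increase $g_i$.

Appending row $i$ to $B$ changes the supremum from $\xi$ to $\xi/(1+\xi)\ge\min\{1,\xi\}/2$. Condition on $I_a$ and write $I=I_{a+1}$. Toggling the membership of $i$ preserves the distribution of $I$, so
\[
\EB\sum_{i\in I_a\setminus I}g_i(C_I)\le2\,\EB\sum_{i\in I_a\setminus I}g_i(C_{I\cup\{i\}})=2\,\EB\sum_{i\in I}g_i(C_I)\le2c .
\]
The indices in $I$ contribute at most $c$ more. By Markov's inequality, with probability at least $0.99$,
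\begin{equation}\label{eq:sum}
\sum_{a<h}\sum_{i\in I_a}g_i(C_{I_{a+1}})\le300\,ch .
\end{equation}

Starting from $B_h=0$, we construct explicit matrices $B_a$ with $\tO(c)$ rows such that $B_a^\top B_a$ lies between $\frac12$ and $\frac32$ times $C_{I_a}^\top C_{I_a}$. Suppose $B=B_{a+1}$ is known. For a Gaussian vector $x$, the nonzero entries of $C(I-B^\dagger B)x$ almost surely identify the rows outside the row space of $B$. These have $g_i(B)=1$. For the other rows the supremum equals $\|C_{i:}B^\dagger\|^2$. Applying $CB^\dagger$ to $O(\log n)$ Gaussian vectors estimates all these norms within a factor of two. After rescaling, we have numbers $\hat\ell_i$ with
\[
g_i(C_{I_a})\le g_i(C_{I_{a+1}})\le\hat\ell_i\le O(1)\,g_i(C_{I_{a+1}})\qquad(i\in I_a).
\]

To form $B_a$, keep row $i\in I_a$ with probability $\min\{1,O(\log n)\hat\ell_i\}$ and divide it by the square root of that probability. Lemma~\ref{lem:bern}, applied in an orthonormal basis of the range of $C_{I_a}$, gives the required approximation. Rows kept with probability one contribute no deviation and are left out when applying the lemma. By \eqref{eq:sum} and a Chernoff bound, $B_a$ has $\tO(c)$ rows.

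With suitable constants, the estimation and sampling steps fail with total probability at most $0.01$. Each level uses $O(\log n)$ products with $C$, writes $\tO(c)$ rows, and computes one pseudoinverse. We return the numbers $\hat\ell_i$ from level $0$.
\end{proof}

\subsection{Proof of the Theorem}
The width in Algorithm~\ref{alg:main} gives $v\le24/(56^2k)\le1/(128k)$. Hence Theorem~\ref{thm:range} applies with rank $4k$. Put $\mu=\tau_{4k}/(4k)$. We condition on the success of Lemma~\ref{lem:lev} and on
\[
\|E\|^2\le2\mu,\qquad\|E_{i:}\|^2\le2\mu\ell_i\quad(i\in[n]).
\]

Let $U_C$ be an orthonormal basis of the range of $C$. Let $W=[U_C,\ E/\sqrt{2\mu}]$, omitting the second block if $\mu=0$, in which case $E=0$. Since $U_C^\top E=0$, we have $\|W\|\le1$. Also $\|W_{i:}\|^2\le2\ell_i$. Thus every random term $W_{i:}^\top W_{i:}/\pi_i$ with $\pi_i<1$ has norm at most $1/(10\ln(200n))$. Lemma~\ref{lem:bern}, applied on the row space of $W$, gives $\|W^\top SS^\top W-W^\top W\|\le1/2$ with probability at least $0.99$. Reading off two blocks,
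\begin{equation}\label{eq:embed}
\tfrac12I\preceq U_C^\top SS^\top U_C\preceq\tfrac32I,\qquad
\|U_C^\top SS^\top E\|\le\tfrac12\sqrt{2\mu}.
\end{equation}

In particular, $S^\top U_C$ has full column rank. So $A=U_C(S^\top U_C)^\dagger S^\top$, and $A$ is the identity on the range of $C$. Therefore
\[
(I-A)\Phi=(I-A)E=E-U_C(U_C^\top SS^\top U_C)^{-1}U_C^\top SS^\top E .
\]
The two terms have orthogonal column spaces, and each has squared norm at most $2\mu$. Hence $\operatorname{err}(A)\le4\mu\le\tau_k/k$. If $\rk(K)\le k$, then $A\Phi=\Phi$ and $\tilde K=K$. For later use, $\pi_i\ge1/n$ and \eqref{eq:embed} give
\begin{equation}\label{eq:normA}
\|A\|\le\sqrt{2n}.
\end{equation}
By Markov's inequality, $t=\tO(c)$ with probability at least $0.99$. The failure probabilities add up to less than $0.1$.

It remains to count operations. We have $c=Rqm^2$. By Theorem~\ref{thm:fast}, a product with $C$ or $C^\top$ costs $T_1=\tO(nzm^{\omega-1}+qm^{\omega+2})$, and a row costs $T_2=\tO(zm^2)$. Here $qm^{\omega+2}\le c^{1+\omega/2}\le c^\omega$. Lemma~\ref{lem:lev} therefore runs within the bound in (ii). Forming $S^\top C$ and $S^\top KS$ costs $\tO(zc^2)$, and the remaining dense algebra costs $\tO(c^\omega)$. A product with $A$, $A^\top$, or $\tilde K$ uses at most two products with $C$ or $C^\top$, together with products with the stored small matrices. This proves (ii). The last bound of Theorem~\ref{thm:fast} gives (iii) in the same way. \qed

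\section{Proof of Theorem~\ref{thm:lower}}
Consider a $u$-uniform hypergraph on $[N]$, where $u\in\{2,3\}$. Call a tuple of vertices \emph{complete} if its entries are distinct and every $u$ of them form an edge. Let $B_1,\dots,B_p$ be subsets of $[r]$ of size $e$, such that every set of at most $u-1$ elements of $[r]$ lies in some $B_j$. For a constant $a\ge r$, we create two kinds of points.
\begin{itemize}
\item For each complete $\alpha\in[N]^a$, create a point whose $j$-th factor is indexed by $\beta\in[N]^{B_j}$. Its entry is $1$ if $(\alpha,\beta)$ is complete and $0$ otherwise.
\item For each complete $\sigma\in[N]^r$, create a point whose $j$-th factor is the coordinate vector indexed by $\sigma|_{B_j}$.
\end{itemize}
The kernel entry for $\alpha$ and $\sigma$ is $1$ exactly when all the tuples $(\alpha,\sigma|_{B_j})$ are complete. Any set of at most $u$ positions in $(\alpha,\sigma)$ either lies within $\sigma$ or meets $\sigma$ inside one $B_j$. So the entry is $1$ exactly when $(\alpha,\sigma)$ is complete. Let $y$ indicate the points of the second kind. A clique of size $h=a+r$ exists if and only if $Ky$ is nonzero at a point of the first kind.

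The instance has $n\le2N^a$, $w=N^e$, and $\rk(K)\le k=N^{ep}$. It is built in time $O(N^{a+e})$. Choose $a$ so large that the term $\poly(wk)$ is $O(N^a)$. The total time is then $\tO(N^{a+e+\theta ep})$.

For (i), let the $B_j$ be the lines of the Fano plane, so $r=p=7$ and $e=3$. The exponent $a+3+21\theta$ is less than $h$ when $\theta<4/21$. For (ii), let the $B_j$ be singletons, so $r=p$ and $e=1$. The exponent $a+1+\theta p$ is less than $h$ when $p>1/(1-\theta)$. \qed

\section{Proof of Theorem~\ref{thm:var}}\label{app:var}

\subsection{Moments of CountSketch}
Let $\Gamma$ be a CountSketch with $r$ rows, and let $\Delta=\Gamma^\top\Gamma-I$. The matrix $\Delta$ is symmetric with zero diagonal. Its entries above the diagonal are uncorrelated, with mean zero and variance $1/r$. Thus, for every matrix $M$,
\[
\EB\ip{\Delta}{M}^2=\frac1r\sum_{i<j}(M_{ij}+M_{ji})^2\le\frac2r\|M\|_F^2 .
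\]
In other words, the covariance of the vectorization of $\Delta$ is at most $(2/r)I$. Let $\Delta'$ come from an independent CountSketch with $r$ rows. Up to a permutation of coordinates, the covariance of $\Delta\otimes\Delta'$ is the Kronecker product of the two covariances, so it is at most $(4/r^2)I$.

Suppose a matrix $X$ acts on some factors of a tensor product. Then $g^\top(X\otimes I)f=\ip{X}{M_gM_f^\top}$, where $M_g$ and $M_f$ are $g$ and $f$ reshaped into matrices, and $\|M_gM_f^\top\|_F\le\|g\|\|f\|$. Hence
\begin{equation}\label{eq:mom}
\EB\big(g^\top(\Delta\otimes I)f\big)^2\le\frac2r\|f\|^2\|g\|^2,\qquad
\EB\big(g^\top(\Delta\otimes I\otimes\Delta')f\big)^2\le\frac4{r^2}\|f\|^2\|g\|^2 .
\end{equation}

Taking $g=f$ in the first bound gives $\EB\|(\Gamma\otimes I)f\|^4\le(1+2/r)\|f\|^4$. Call $G$ a \emph{chain} if it is a composition of at most $2p$ independent CountSketches, each with at least $m$ rows and each tensored with identities. Every $F_{a,b}H$ is a chain, because $\rho\ge m$. Since $(1+2/m)^{2p}\le e^{1/2}<2$, the Cauchy--Schwarz inequality gives
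\begin{equation}\label{eq:chain}
\EB\|Gg\|^2\|G'f\|^2\le2\|g\|^2\|f\|^2
\end{equation}
for any two chains $G$ and $G'$, whether or not they are independent.

\subsection{Proof of the Theorem}
Let $q=1$ and $\|f\|=\|g\|=1$. Put
\[
X_0=\ip gf,\quad X_1=\ip{Hg}{Hf},\quad X_2=\ip{FHg}{JFHf},\quad X_3=g^\top\Omega\Psi^\top f .
\]
We show that this sequence is a martingale and bound its three increments.

\paragraph{The first increment.}
Apply $H_1,\dots,H_p$ one at a time. This writes $X_1-X_0$ as a sum of $p$ martingale differences. By \eqref{eq:mom} and \eqref{eq:chain}, each has second moment at most $4/\rho$. So $\EB(X_1-X_0)^2\le4p^2/m^2$.

\paragraph{The second increment.}
Let $Y_{a,b}=\ip{F_{a,b}Hg}{F_{a,b}Hf}$. Then
\[
X_1=Y_{0,p+1},\qquad X_2=\sum_{j=1}^pY_{j-1,j+1}-\sum_{j=1}^{p-1}Y_{j,j+1}.
\]
For $1\le a<b\le p$, define the mixed difference
\[
Z_{a,b}=Y_{a,b}-Y_{a-1,b}-Y_{a,b+1}+Y_{a-1,b+1}.
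\]
Telescoping first in $b$ and then in $a$,
\[
\sum_{a<b}Z_{a,b}=\sum_{a=1}^{p-1}\Big[(Y_{a,a+1}-Y_{a-1,a+1})-(Y_{a,p+1}-Y_{a-1,p+1})\Big]=X_1-X_2 .
\]
Let $G=F_{a-1,b+1}H$. The recursions for $P_a$ and $Q_b$ show that
\[
Z_{a,b}=(Gg)^\top\big((\Gamma_a^\top\Gamma_a-I)\otimes I\otimes(\Gamma_b'^\top\Gamma_b'-I)\big)(Gf),
\]
and $G$ is independent of $\Gamma_a$ and $\Gamma_b'$. Thus $\EB Z_{a,b}^2\le8/m^2$ by \eqref{eq:mom} and \eqref{eq:chain}. Moreover, $Z_{a,b}$ has mean zero over $\Gamma_a$ alone, and also over $\Gamma_b'$ alone. In particular, $\EB[X_2\mid H]=X_1$.

The mixed differences are pairwise orthogonal. If $a'<a$, then $Z_{a',b'}$ does not depend on $\Gamma_a$, so averaging over $\Gamma_a$ gives $\EB Z_{a,b}Z_{a',b'}=0$. If $a'=a$ and $b'>b$, average over $\Gamma_b'$ instead. Hence
\[
\EB(X_2-X_1)^2\le\binom p2\frac8{m^2}\le\frac{4p^2}{m^2}.
\]

\paragraph{The third increment.}
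Given $F$ and $H$, the increment $X_3-X_2$ has mean zero and second moment at most $(2/m^2)\|FHg\|^2\|FHf\|^2$. The matrix $FH$ consists of fewer than $2p$ chains. By \eqref{eq:chain}, $\EB(X_3-X_2)^2\le16p^2/m^2$.

Adding the three bounds gives $24p^2/m^2$. For general $q$, split $f$ and $g$ into their summands $f_l$ and $g_l$. The errors of the blocks are independent and centered, so their total variance is at most $v\sum_l\|f_l\|^2\|g_l\|^2\le v\|f\|^2\|g\|^2$. \qed

\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}
The summands are handled separately, so let $q=1$. We draw the columns of $H_j$ only for coordinates that occur in the data. The other CountSketches have $O(p\rho m^2)=O(m^4)$ columns in total.

For each point compute $\bar x_{i,j}=H_jx_i^{(1,j)}$, which has at most $w$ nonzero entries. Starting from $u_{i,0}=u'_{i,p+1}=1$, compute
\[
u_{i,j}=\Gamma_j(u_{i,j-1}\otimes\bar x_{i,j}),\qquad u'_{i,j}=\Gamma_j'(\bar x_{i,j}\otimes u'_{i,j+1}).
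\]
This costs $O(pwm)$ per point. The blocks of $FH\phi_i$ are $u_{i,j-1}\otimes\bar x_{i,j}\otimes u'_{i,j+1}$ and $u_{i,j}\otimes u'_{i,j+1}$. They have $O(pwm^2)$ nonzero entries in total, which gives the bound for writing one row.

To compute $\Phi\Omega\xi$, first form $\Lambda^\top\xi$ in time $O(m^4)$. Reshape it into matrices $W_{j,\alpha}$ for $j\in[p]$, $\alpha\in[\rho]$, and $W_j$ for $j\in[p-1]$, each of size at most $m\times m$. Then
\begin{equation}\label{eq:eval}
(\Phi\Omega\xi)_i=\sum_{j,\alpha}(\bar x_{i,j})_\alpha\;u_{i,j-1}^\top W_{j,\alpha}\,u'_{i,j+1}+\sum_ju_{i,j}^\top W_j\,u'_{i,j+1}.
\end{equation}
Fix $(j,\alpha)$, and let $n_{j,\alpha}$ be the number of points with $(\bar x_{i,j})_\alpha\ne0$. Stack their vectors $u_{i,j-1}^\top$ and multiply the stack by $W_{j,\alpha}$. In batches of $m$ rows, this costs $O((n_{j,\alpha}+m)m^{\omega-1})$. The final inner products cost $O(n_{j,\alpha}m)$. There are $p\rho=m^2$ pairs $(j,\alpha)$, and $\sum_{j,\alpha}n_{j,\alpha}\le npw$. The second sum in \eqref{eq:eval} is treated in the same way, using all $n$ points. The total is $O(npwm^{\omega-1}+m^{\omega+2})$.

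To apply the transpose to $y$, compute the matrices $\sum_iy_i(\bar x_{i,j})_\alpha\,u_{i,j-1}u'^\top_{i,j+1}$ and $\sum_iy_i\,u_{i,j}u'^\top_{i,j+1}$, and then apply $\Lambda$. Each is a matrix product with outer dimensions at most $m$, so the same batches give the same cost.

Finally, Lotti and Romani \cite{lr} proved that for every $\gamma>0$ there is a constant $\beta$ such that a matrix product with dimensions $m^\beta,m,m$, in any order, takes $O(m^{\beta+1+2\gamma})$ operations. With batches of $m^\beta$ points, the cost for one pair becomes $O((n_{j,\alpha}+m^\beta)m^{1+2\gamma})$. Summing gives the last claim. \qed

\section{Proof of Theorem~\ref{thm:range}}\label{app:range}
Put $\mu=\tau_k/k$ and fix $i\in[n]$. Let $V$ be an orthonormal basis of the span of $\phi_i$ and the top $\min\{2k,\rk\Phi\}$ right singular vectors of $\Phi$. It has at most $\min\{2k+1,n\}$ columns. The matrix $\Phi_\perp=\Phi(I-VV^\top)$ satisfies
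\[
\|\Phi_\perp\|_F^2\le\tau_k,\qquad\|\Phi_\perp\|^2\le\lambda_{2k+1}\le\mu,\qquad(\Phi_\perp)_{i:}=0,
\]
where eigenvalues of index above $n$ are zero. Define
\[
M=\begin{bmatrix}V^\top\\ \mu^{-1/2}\Phi_\perp\end{bmatrix},
\]
omitting the lower block if $\mu=0$. Then $\|M\|_F^2\le4k$, and $MV$ is the identity stacked on a zero block.

Let $\Pi_a$ be the orthogonal projector onto the range of $M\Omega_a$, and let
\[
X_a=(MV)^\top(I-\Pi_a)MV .
\]
These matrices are independent and satisfy $0\preceq X_a\preceq I$. For a unit vector $x$, the vector $M\Omega_a\Psi_a^\top Vx$ lies in the range of $\Pi_a$. Applying \eqref{eq:var} to each row of $M$,
\[
\EB\,x^\top X_ax\le\EB\|M(I-\Omega_a\Psi_a^\top)Vx\|^2\le v\|M\|_F^2\le\tfrac18 .
\]
Lemma~\ref{lem:bern}, applied to $8X_a/R$, gives $\frac1R\sum_aX_a\preceq\frac3{16}I$ except with probability $2ne^{-R/80}\le0.01/n$.

Let $\bar\Omega=[\Omega_1,\dots,\Omega_R]$, and let $\Pi$ project onto the range of $M\bar\Omega$. Since $\Pi\succeq\Pi_a$ for every $a$, we obtain $\|(I-\Pi)MV\|\le1/2$. Choose $G$, with columns in the range of $\bar\Omega$, such that $MG=\Pi MV$. The two blocks of $MG-MV$ give
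\[
\|V^\top G-I\|\le\tfrac12,\qquad\|\Phi_\perp G\|\le\tfrac12\sqrt\mu .
\]

As in the usual analysis of range finders \cite{hmt}, we now make the leading part exact. The matrix $G'=G(V^\top G)^{-1}$ satisfies $V^\top G'=I$ and $\|\Phi_\perp G'\|\le\sqrt\mu$. Thus
\[
Y:=\Phi-\Phi G'V^\top=\Phi_\perp-\Phi_\perp G'V^\top .
\]
The last two terms have orthogonal row spaces, so $\|Y\|^2\le2\mu$. The $i$-th row of $Y$ is zero. The columns of $\Phi G'$ lie in the range of $C$, so $E=(I-CC^\dagger)Y$. It follows that $\|E\|^2\le2\mu$ and
\[
\|E_{i:}\|^2=\|(CC^\dagger)_{i:}Y\|^2\le2\mu\,\ell_i .
\]
A union bound over $i$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

\paragraph{Approximate representations suffice.}
We may assume $\delta\le1$. Suppose $K'$ has a product representation and differs from $K$ by at most $\eta=\delta/(7n^2)$ in each entry. Then $\|K-K'\|\le n\eta$, and $\tau_k(K')\le\tau_k(K)+n^2\eta$ by Weyl's inequality. Obtain $C$ and $S$ from $K'$, and compute $U$ from the entries of $K$. By \eqref{eq:normA}, $\|I-A\|^2\le6n$. Hence
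\[
\|(I-A)K(I-A)^\top\|\le\tau_k(K')/k+6n^2\eta\le\tau_k(K)/k+\delta .
\]

\paragraph{The Gaussian kernel.}
Rescale so that the kernel is $e^{-\|x-x'\|^2/2}$. Let $B\ge1$ and $h=B^{-1/2}$. For real $x$, define
\[
\psi(x)_u=\big(h\sqrt{2/\pi}\big)^{1/2}e^{-(x-u)^2},\qquad u\in h\mathbb Z .
\]
Completing the square and applying Poisson summation,
\[
\ip{\psi(x)}{\psi(x')}=e^{-(x-x')^2/2}\Big(1+2\sum_{j\ge1}e^{-\pi^2j^2B/2}\cos\frac{\pi j(x+x')}{h}\Big)=e^{-(x-x')^2/2}+O(e^{-B}).
\]
Keep only the coordinates with $|x-u|\le\sqrt B$. There are at most $2B+1$ of them. The discarded part has squared norm at most $2h\sum_{j\ge0}e^{-2(\sqrt B+jh)^2}=O(e^{-2B})$, so inner products change by $O(e^{-B})$.

Take the tensor product of the truncated vectors over the $d$ coordinates. With $B=\ln(d/\eta)+O(1)$, this is a $(1,d,O(\log(d/\eta)))$-representation with entrywise error at most $\eta$. Theorem~\ref{thm:main} now applies with $p=d$, $z=\tO(d)$, and $c=\tO(d^2k)$.

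\paragraph{Mixtures.}
Move the mass of $\nu$ below $\eta/D^2$ to zero, and move the mass above $D^2\ln(1/\eta)$ down to that value. Each kernel entry changes by at most $\eta$. Partition the remaining range into $O(\log(D/\eta))$ intervals, each contained in some $[a,2a]$.

For $\theta\in[a,2a]$ and any $r\ge0$, the $j$-th Taylor term of $e^{-\theta r}$ about $\theta=3a/2$ is at most
\[
e^{-3ar/2}\frac{(ar/2)^j}{j!}\le3^{-j}
\]
in absolute value. By Carath\'eodory's theorem, the restriction of $\nu$ to the interval can be replaced by a positive measure on $[a,2a]$ with at most $j_0$ atoms and the same moments of degree below $j_0$. Over all intervals, this changes each entry by $O(3^{-j_0})$. With $j_0=O(\log(1/\eta))$ we obtain a positive mixture of $q=O(\log(1/\eta)\log(D/\eta))$ Gaussian kernels. Represent each as above, absorb the square root of its weight into its first factor, and rescale $\eta$ by a constant. \qed

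\section{Proof of Corollaries~\ref{cor:krr} and~\ref{cor:col}}

\subsection{Proof of Corollary~\ref{cor:krr}}
We begin with a known inequality \cite[Lemma 5.4]{ftu}. For every $\mu>0$, we have $s(\mu)\ge(k\lambda_k+\tau_k)/(\lambda_k+\mu)$, so $k\ge s(\mu)$ implies $\tau_k\le k\mu$. Take $\mu=\epsilon^2\lambda/2$. A termwise comparison shows $s(\mu)\le2s(\lambda)/\epsilon^2$. In both settings, $\tilde\Phi=A\Phi$ therefore satisfies
\begin{equation}\label{eq:feat}
\|\tilde\Phi-\Phi\|\le\epsilon\sqrt\lambda .
\end{equation}
The vectors $(\Phi^\top x,\sqrt\lambda x)$ and $(\tilde\Phi^\top x,\sqrt\lambda x)$ differ by at most $\epsilon\sqrt\lambda\|x\|\le\epsilon\|x\|_{K+\lambda I}$. Comparing their norms gives \eqref{eq:spec}. It follows that $\tilde b=(\tilde K+\lambda I)^{-1}y$ satisfies $\|\tilde b-b^\star\|_{K+\lambda I}\le O(\epsilon)\|b^\star\|_{K+\lambda I}$.

\paragraph{Solving the system.}
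Factor $S^\top KS=YY^\top$ and let $L=C(S^\top C)^\dagger Y$, so that $\tilde K=LL^\top$. Put
\[
G=L^\top L+\lambda I,\qquad G_0=L^\top SS^\top L+\lambda I .
\]
The matrix $G_0$ can be formed and inverted in time $\tO(c^\omega)$. By \eqref{eq:embed}, $\frac23G_0\preceq G\preceq2G_0$. Hence the iteration
\[
x\leftarrow x+\tfrac34G_0^{-1}(L^\top y-Gx)
\]
halves the $G$-norm distance to $x^\star=G^{-1}L^\top y$. Each step uses $O(1)$ products with $C$ and $C^\top$. Start from zero and note that $\|x^\star\|_G\le\|y\|$. After $j$ steps, $b=(y-Lx)/\lambda$ satisfies
\[
\|(\tilde K+\lambda I)b-y\|=\|LG(x^\star-x)\|/\lambda\le2^{-j}\|G\|\|y\|/\lambda .
\]
Since $\|G\|=O(\tr K+\lambda)$, the stated number of steps makes this at most $\epsilon\|y\|\sqrt{\lambda/(\tr K+\lambda)}$. Also
\[
\mathcal L(b^\star)=\lambda\|b^\star\|_{K+\lambda I}^2\ge\lambda\|y\|^2/(\tr K+\lambda).
\]
So the residual is at most $\epsilon\sqrt{\mathcal L(b^\star)}$. Consequently $\|b-\tilde b\|_{\tilde K+\lambda I}\le\epsilon\|b^\star\|_{K+\lambda I}$, and the claim about $b$ follows from \eqref{eq:spec}.

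\paragraph{The predictor.}
Let $a=A^\top b$, which is supported on the selected indices. Define
\[
\mathcal J(f)=\|\Phi f-y\|^2+\lambda\|f\|^2,
\]
and define $\tilde{\mathcal J}$ in the same way with $\tilde\Phi$. By \eqref{eq:feat}, $(1-\epsilon)^2\mathcal J\le\tilde{\mathcal J}\le(1+\epsilon)^2\mathcal J$ everywhere. The minimizer of $\tilde{\mathcal J}$ is $\tilde\Phi^\top\tilde b$, and
\[
\tilde{\mathcal J}(\tilde\Phi^\top b)-\min\tilde{\mathcal J}=(b-\tilde b)^\top(\tilde K^2+\lambda\tilde K)(b-\tilde b)\le\|(\tilde K+\lambda I)b-y\|^2\le\epsilon^2\mathcal L(b^\star).
\]
Since $\tilde\Phi^\top b=\Phi^\top a$ and $\min\mathcal J=\mathcal L(b^\star)$,
\[
\mathcal L(a)=\mathcal J(\Phi^\top a)\le\frac{(1+\epsilon)^2+\epsilon^2}{(1-\epsilon)^2}\,\mathcal L(b^\star).
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:col}}
Let $\Pi$ project onto the row space of $S^\top\Phi$. Then $K^{\rm nys}=\Phi\Pi\Phi^\top$ and $A\Phi(I-\Pi)=0$. Hence
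\[
\|K-K^{\rm nys}\|=\|(I-A)\Phi(I-\Pi)\|^2\le\operatorname{err}(A)\le\epsilon\tau_k/k,
\]
with an additional $\delta$ in the setting of Theorem~\ref{thm:gauss}. By Weyl's inequality, each of the top $k$ eigenvalues of $K^{\rm nys}$ falls short of the corresponding eigenvalue of $K$ by at most this amount. Summing gives the trace bound. \qed

\begin{thebibliography}{99}\small
\bibitem{abv} A. Abboud, A. Backurs, V. Vassilevska Williams. If the current clique algorithms are optimal, so is Valiant's parser. \emph{FOCS}, 2015.
\bibitem{ahle} T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. \emph{SODA}, 2020.
\bibitem{acss} J. Alman, T. Chu, A. Schild, Z. Song. Algorithms and hardness for linear algebra on geometric graphs. \emph{FOCS}, 2020.
\bibitem{avron} H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. \emph{ICML}, 2017.
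\bibitem{bis} A. Backurs, P. Indyk, L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. \emph{NeurIPS}, 2017.
\bibitem{bcw} A. Bakshi, N. Chepurko, D. Woodruff. Robust and sample optimal algorithms for PSD low-rank approximation. \emph{FOCS}, 2020.
\bibitem{bm} L. Beretta, C. Musco. A tight analysis of Khatri--Rao oblivious subspace embeddings. arXiv:2608.28094, 2026.
\bibitem{bk} R. Brent, H. T. Kung. Fast algorithms for manipulating formal power series. \emph{J. ACM}, 1978.
\bibitem{cemt} C. Cama\~no, E. Epperly, R. Meyer, J. Tropp. Faster linear algebra algorithms with structured random matrices. Preprint, 2025.
\bibitem{ccf} M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. \emph{ICALP}, 2002.
\bibitem{rpc} Y. Chen, E. Epperly, J. Tropp, R. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. \emph{Comm. Pure Appl. Math.}, 2025.
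\bibitem{clmmps} M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem{dmy} M. Derezi\'nski, C. Musco, J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. arXiv:2405.05865, 2024.
\bibitem{epperly} E. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.
\bibitem{fwy} M. Fernandez, D. Woodruff, T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. \emph{ICML}, 2019.
\bibitem{ftu} Z. Frangella, J. Tropp, M. Udell. Randomized Nystr\"om preconditioning. \emph{SIAM J. Matrix Anal. Appl.}, 2023.
\bibitem{gs} L. Greengard, J. Strain. The fast Gauss transform. \emph{SIAM J. Sci. Stat. Comput.}, 1991.
\bibitem{hnt} A.-L. Haji-Ali, F. Nobile, R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. \emph{Numer. Math.}, 2016.
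\bibitem{hmt} N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
\bibitem{hur} Y. Hur, J. Hoskins, M. Lindsey, E. M. Stoudenmire, Y. Khoo. Generative modeling via tensor train sketching. \emph{Appl. Comput. Harmon. Anal.}, 2023.
\bibitem{imh} O. Ibarra, S. Moran, R. Hui. A generalization of the fast LUP matrix decomposition algorithm and applications. \emph{J. Algorithms}, 1982.
\bibitem{iksw} P. Indyk, M. Kapralov, K. Sheth, T. Wagner. Improved algorithms for kernel matrix-vector multiplication under sparsity assumptions. \emph{ICLR}, 2025.
\bibitem{kvv} D. Kressner, B. Vandereycken, R. Voorhaar. Streaming tensor train approximation. \emph{SIAM J. Sci. Comput.}, 2023.
\bibitem{lvw} A. Lincoln, V. Vassilevska Williams, R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. \emph{SODA}, 2018.
\bibitem{lr} G. Lotti, F. Romani. On the asymptotic complexity of rectangular matrix multiplication. \emph{Theoret. Comput. Sci.}, 1983.
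\bibitem{lov} C. Lubich, I. Oseledets, B. Vandereycken. Time integration of tensor trains. \emph{SIAM J. Numer. Anal.}, 2015.
\bibitem{mm} C. Musco, C. Musco. Recursive sampling for the Nystr\"om method. \emph{NeurIPS}, 2017.
\bibitem{mw1} C. Musco, D. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. \emph{FOCS}, 2017.
\bibitem{mw2} C. Musco, D. Woodruff. Is input sparsity time possible for kernel low-rank approximation? \emph{NeurIPS}, 2017.
\bibitem{nz} M. N\"usken, M. Ziegler. Fast multipoint evaluation of bivariate polynomials. \emph{ESA}, 2004.
\bibitem{openai} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
\bibitem{bless} A. Rudi, D. Calandriello, L. Carratino, L. Rosasco. On fast leverage score sampling and optimal learning. \emph{NeurIPS}, 2018.
\bibitem{falkon} A. Rudi, L. Carratino, L. Rosasco. FALKON: an optimal large scale kernel method. \emph{NeurIPS}, 2017.
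\bibitem{ssx} R. Shah, S. Silwal, H. Xu. Even faster kernel matrix linear algebra via density estimation. arXiv:2510.02540, 2025.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{vxxz} V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. New bounds for matrix multiplication: from alpha to omega. \emph{SODA}, 2024.
\bibitem{wlz} S. Wang, L. Luo, Z. Zhang. SPSD matrix approximation vis column selection: theories, algorithms, and extensions. \emph{JMLR}, 17, 2016.
\bibitem{wzz} S. Wang, Z. Zhang, T. Zhang. Towards more efficient SPSD matrix approximation and CUR matrix decomposition. \emph{JMLR}, 17, 2016.
\bibitem{wz} D. Woodruff, A. Zandieh. Near input sparsity time kernel embeddings via adaptive sampling. \emph{ICML}, 2020.
\end{thebibliography}

\end{document}
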